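\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EA}{\mathbb{E}_{\mathcal A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\Cs}{C_\sigma}
\newcommand{\hr}{\hat\rho}
\newcommand{\GD}{\mathrm{GD}}
\newcommand{\SGD}{\mathrm{SGD}}
\newcommand{\risk}{\varepsilon_{\mathrm{risk}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

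\title{A Short Proof of Kernel Approximation and Minimax Rates for\\ Smooth Deep Networks Trained by (Stochastic) Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Wang, Wagner, Lei, Kloft and Ying proved that a wide deep network with a smooth activation, trained by gradient descent (GD) or stochastic gradient descent (SGD), stays close to kernel GD for the infinite-width neural tangent kernel, and hence attains minimax rates. We give a short, self-contained proof. We copy the coefficients of the infinite-width kernel iterate into the weight space of the network, and compare the copy with the true weights through one elementary energy inequality. Since the coefficients do not depend on the initialization, the tangent kernel only has to concentrate at a fixed pair of inputs. The argument treats GD and SGD together and gives a stronger result: after $T$ steps of size $\eta$ at width $m$, the squared finite-width error is $\widetilde{\mathcal O}((\eta T)^3/m)$, with no dependence on the input dimension $d$. The earlier bounds were $\widetilde{\mathcal O}(d(\eta T)^4/m)$ for GD and $\widetilde{\mathcal O}(d(\eta T)^5/m)$ for SGD.
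\end{abstract}

\section{Introduction}

A very wide neural network trained by a gradient method behaves like a kernel method for the neural tangent kernel (NTK) \cite{JGH}. To draw statistical conclusions from this principle, one needs an error bound on unseen inputs that is polynomial in the training time and does not involve the smallest eigenvalue of a Gram matrix. Zhou et al.\ \cite{Z} obtained such a bound for fully connected deep neural networks (DNNs) with smooth activations. They deduced that GD and SGD reach the minimax rate $n^{-2\beta/(2\beta+\gamma)}$, up to logarithms, at polynomial width.

Their proof travels from the network to its linearization, then to iterates in the random reproducing kernel Hilbert space (RKHS) of the finite-width NTK, and finally to the limiting RKHS. It rests on a Hessian bound for the whole network and on concentration of the NTK uniformly over all pairs of inputs, and it takes more than twenty lemmas. This leads us to ask:
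\begin{center}
\emph{Can the network be compared with the infinite-width iterate in a single step?}
\end{center}
We show that it can. The contributions are as follows.
\begin{itemize}
\item \textbf{One comparison for GD and SGD.} We apply the same energy inequality three times: to the kernel iterate, to the network, and to their difference. No Hessian bound, covering argument, or iteration in the finite-width RKHS is needed.
\item \textbf{The full theorems, with better bounds.} We recover both approximation theorems and both minimax theorems of \cite{Z}. The sufficient width is smaller and free of $d$, and the admissible step size does not shrink with depth.
\item \textbf{A complete proof.} Beyond textbook facts, we import only four standard concentration inequalities, stated in Appendix~\ref{app:prelim}. The kernel estimates that \cite{Z} quotes from \cite{LR} are also proved here.
\end{itemize}

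\section{Related Work}

\paragraph{NTK-Based Regression.}
Minimax rates for shallow smooth networks are due to \cite{NS,NM}. For deep ReLU networks, \cite{LYCL} proved uniform convergence of gradient flow to the kernel predictor, and \cite{Z2} treated GD and SGD at polynomial width by the same decomposition as \cite{Z}. The closest work is \cite{Z}, which contains the only proof of these theorems that we know. From it we take the setting, the observation that symmetric initialization cancels the backward signal below the last hidden layer, and the inductive bound $\|\bW(k)-\bW(0)\|^2\le4\eta k$. We reprove both facts.

\paragraph{Lazy Training.}
Finite-horizon comparisons between a model and its own linearization were given in \cite{COB} and sharpened in \cite{BL}. The tight bound of \cite{BL} concerns gradient flow, measured in the norm that defines the training loss. Here we need discrete and stochastic steps, unseen inputs, and the limiting kernel.

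\paragraph{Origins of the Tools.}
Our energy inequality is the classical potential argument for the Widrow--Hoff rule \cite{CLW,HSK}. Realizing a kernel predictor by finite-width features and using it as a comparator is familiar from \cite{Dan,CG,JT}. We use a moving comparator, the whole kernel trajectory, and so control the last iterate rather than an average loss. Layer-by-layer concentration through dual activations follows \cite{DFS}; see also \cite{Du}. The two purely kernel lemmas follow the decompositions of Lin and Rosasco \cite{LR}, and the one for SGD closes with a self-bounding step of the kind used in \cite{VPF}.

\section{Problem Settings}

The setting is that of \cite{Z}. Let $\X=\mathbb S^{d-1}$, let $\rho$ be a distribution on $\X\times[-1,1]$, and let $\hr$ be the empirical measure of an i.i.d.\ sample $(\bx_i,y_i)_{i=1}^n$. We write $P[F]$ for the integral of $F(\bx,y)$ against a measure $P$, and $\|f\|_\rho^2=\rho[f^2]$. With $f_\rho(\bx)=\E[y\mid\bx]$, the excess risk is $\risk(f)=\frac12\|f-f_\rho\|_\rho^2$.

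\subsection{Analyzed Model}

\begin{assumption}\label{a:act}
The activation $\sigma$ is $C^2$ and not identically zero, and $\sigma,\sigma',\sigma''$ are bounded.
\end{assumption}

Put $c_\sigma=1/\E\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$. Let $m$ be even, $\bW^1\in\R^{m\times d}$ and $\bW^2,\dots,\bW^L\in\R^{m\times m}$. The network is
\[
o^0=\bx,\qquad z^\ell=\bW^\ell o^{\ell-1},\qquad o^\ell=\sqrt{c_\sigma/m}\;\sigma(z^\ell),\qquad f_\bW(\bx)=\ba^\top o^L .
\]
The space of weights $\bW=(\bW^1,\dots,\bW^L)$ carries the Frobenius norm. The letter $C$ stands for absolute constants, and $\Cs$ for constants determined by $c_\sigma$ and the three bounds in Assumption~\ref{a:act}. They may change between occurrences, and in hypotheses they are taken sufficiently large.

\subsection{Learning Algorithms}

The entries of $\ba$ and $\bW(0)$ are independent standard Gaussians, except for a pairing in the last layer: for $r\le m/2$, row $r+m/2$ of $\bW^L(0)$ repeats row $r$, and $a_{r+m/2}=-a_r$. Thus $f_{\bW(0)}=0$. The vector $\ba$ is not trained. Writing $f_k=f_{\bW(k)}$ and $\nabla$ for the gradient in $\bW$, both algorithms take the form
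\begin{equation}\label{eq:net}
\bW(k+1)=\bW(k)-\eta P_k\big[(f_k-y)\nabla f_k\big].
\end{equation}
For GD, $P_k=\hr$. For SGD, $P_k$ is the point mass at $(\bx_{i_k},y_{i_k})$, with independent uniform indices $i_k$. Let $\EA$ be the expectation over these indices, so that $\EA P_k=\hr$ in both cases. The training horizon is
\[
\tau=\eta T .
\]

\subsection{Kernel Regression and Regularity Conditions}

For $\psi\in\{\sigma,\sigma'\}$ let $\widehat\psi(t)=c_\sigma\E[\psi(Z)\psi(Z')]$, where $Z,Z'$ are jointly Gaussian and standard, with correlation $t$. The infinite-width NTK of \cite[Appendix A]{Z} is
\[
K(\bx,\bx')=t_{L-1}\,\widehat{\sigma'}(t_{L-1}),\qquad\text{where }\ t_0=\ip{\bx}{\bx'},\quad t_\ell=\widehat\sigma(t_{\ell-1}).
\]
Here $|t_\ell|\le1$, and $t_\ell=1$ when $\bx=\bx'$. Hence $\kappa^2:=K(\bx,\bx)=\widehat{\sigma'}(1)\le\Cs$. Let $\HK$ be the RKHS of $K$, and $K_\bx=K(\bx,\cdot)$. We run the kernel method with the same measures $P_k$ as the network:
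\begin{equation}\label{eq:ker}
g_0=0,\qquad g_{k+1}=g_k-\eta P_k\big[(g_k-y)K_\bx\big].
\end{equation}
A superscript $\GD$ or $\SGD$ specifies the algorithm when necessary. The next two assumptions are used only for the minimax rates. They concern the integral operator $\bL f=\rho[fK_\bx]$ on the space of functions with $\|f\|_\rho<\infty$.

\begin{assumption}[Effective dimension]\label{a:dim}
There are $\gamma\in[0,1]$ and $c_\gamma\ge1$ with $\operatorname{tr}(\bL(\bL+\lambda I)^{-1})\le c_\gamma\lambda^{-\gamma}$ for every $\lambda>0$.
\end{assumption}

\begin{assumption}[Source condition]\label{a:src}
There are $\beta,B>0$ such that $f_\rho=\bL^\beta u$ for some $u$ with $\|u\|_\rho\le B$.
\end{assumption}

\section{Overview of Our Results}

Informally, the network follows the kernel method run on the same batches up to a squared error $\tau^3/m$, and kernel SGD follows kernel GD up to a squared error $\eta$. The optimal horizon is about $n^{1/s}$, where $s=2\beta+\gamma$, so a width of about $n^{(2\beta+3)/s}$ gives the rate $n^{-2\beta/s}$. Table~\ref{tab} compares these bounds with those of \cite{Z}.

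\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Work & Method & Squared distance to $g_T^\GD$ & Width for the minimax rate\\
\midrule
\cite{Z} & GD & $d\tau^4/m$ & $d\,n^{(2\beta+4)/s}$\\
\cite{Z} & SGD & $d\tau^5/m+\eta$ & $d\,n^{(2\beta+5)/s}$\\
This paper & GD & $\tau^3/m$ & $n^{(2\beta+3)/s}$\\
This paper & SGD & $\tau^3/m+\eta$ & $n^{(2\beta+3)/s}$\\
\bottomrule
\end{tabular}
\caption{Bounds for smooth DNNs, up to logarithms and factors $\Cs^L$.}\label{tab}
\end{table}

\paragraph{Comparison with prior work.}
The proof in \cite{Z} compares the iterates of two kernels through the supremum norm of the difference of the kernels. That step costs a factor $\tau^4$, and the covering argument behind it costs the factor $d$. In our proof the difference of the kernels is only integrated against measures that are independent of the initialization, so Fubini's theorem replaces the covering. Likewise, we only compare $\nabla f_\bW$ with its value at initialization, where the pairing cancels all contributions of the lower layers. This replaces the perturbation analysis of the backward pass by a three-term identity. The uniform concentration result \cite[Theorem 19]{Z} is of independent interest; we neither use nor reprove it.

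\section{Main Results}

\subsection{A Kernel-to-Network Transfer Theorem}

\begin{theorem}[DNN--kernel approximation]\label{thm:main}
Let Assumption~\ref{a:act} hold and $\delta\in(0,1)$. Suppose that $\Cs\eta\le1$, $\tau\ge1$ and $m\ge\Cs^L\tau^2\log(m/\delta)$.
\begin{itemize}
\item[(a)] For either algorithm and any fixed sample, with probability at least $1-\delta$ over the initialization,
\[
\EA\|f_T-g_T\|_\rho^2\le\frac{\Cs^L\tau^3\log(m/\delta)}{m}.
\]
For GD the left side is simply $\|f_T^\GD-g_T^\GD\|_\rho^2$.
\item[(b)] Suppose also that $\Cs\eta\log(eT)\le1$ and $\Cs\tau\log(n/\delta)\le n$. Then, with probability at least $1-\delta$ over the initialization and the sample,
\[
\EA\|f_T^\SGD-g_T^\GD\|_\rho^2\le\frac{\Cs^L\tau^3\log(m/\delta)}{m}+\Cs\eta .
\]
\end{itemize}
\end{theorem}

\begin{remark}[Theorems 3 and 4 of \cite{Z}]
The hypotheses of those theorems imply ours. (The SGD step size condition is misprinted in Theorem 4 there; we read it as in Lemma 30 and Theorem 31 of that paper.) They allow a failure probability $\delta+L^2e^{-\Cs\log^2m}$. So we may apply Theorem~\ref{thm:main} with $\max\{\delta,e^{-\Cs\log^2m}\}$ in place of $\delta$, which turns our logarithm into at most $\Cs\log^2m$. Also $\tau^3\le d\tau^4\le d\tau^5$. Finally $T\ge1/\eta$, so our term $\Cs\eta$ is at most their $\eta\log T$ once the constant in the step size condition is large enough. Both theorems follow.
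\end{remark}

\paragraph{Proof sketch.}
Let $\phi=\nabla f_{\bW(0)}$. The iterate $g_k$ is a linear combination of the functions $K_{\bx_i}$. Let $\bv_k$ be the same combination of the vectors $\phi(\bx_i)$, and let $\be_k=\bW(k)-\bW(0)-\bv_k$. Then $f_k-g_k=\ip{\phi}{\be_k}+\xi_k$, with a remainder $\xi_k$ of size $\tau/\sqrt m$. Up to a small drift, $\be_k$ performs linear least squares with labels $-\xi_k$. In time $\tau$, least squares moves at most $\sqrt\tau$ times the size of its labels. Hence $\be_T$ has size $\tau^{3/2}/\sqrt m$, which is (a). Part (b) adds a martingale estimate in $\HK$. The complete proofs are in Appendices~\ref{app:a} and~\ref{app:b}.

\subsection{Minimax-Optimal Generalization Bounds}

Let $C_*$ denote constants depending only on $\Cs,\beta,\gamma,B,c_\gamma$. The rate below is the usual minimax benchmark for kernel regression \cite{CD,LR}.

\begin{theorem}\label{thm:rate}
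Let Assumptions~\ref{a:act}--\ref{a:src} hold with $s=2\beta+\gamma>1$. Let $n\ge2$, $\delta\in(0,1)$, $\Lambda=\log(n/\delta)$, $0<\alpha\le1/\Cs$ and $m\ge\Cs^Ln^{(2\beta+3)/s}\Lambda$. Each of the following holds with probability at least $1-\delta$ over the initialization and the sample.
\begin{itemize}
\item[(a)] If $\eta=\alpha$, $T=\lceil n^{1/s}\rceil$, $n\ge\alpha^{-s}$ and $n^{1-1/s}\ge\Lambda$, then
\[
\risk(f_T^\GD)\le C_*\big(\alpha^{-2\beta}+\Lambda^3\big)\,n^{-2\beta/s}.
\]
\item[(b)] If $\eta=(\alpha/\Lambda)\,n^{-2\beta/s}$, $T=\lceil n^{(2\beta+1)/s}\rceil$ and $n\ge(\Lambda/\alpha)^s$, then
\[
\EA\,\risk(f_T^\SGD)\le C_*\big((\Lambda/\alpha)^{2\beta}+\Lambda^{3-\gamma}\big)\,n^{-2\beta/s}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. If $\alpha$ is chosen independently of $L$, depth enters only through the width condition.

\begin{remark}[Theorems 5 and 6 of \cite{Z}]
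Take $\alpha$ of order $\Cs^{-L}$. Our logarithmic factors are at most a constant times their $\Lambda^4$ and $\Lambda^{2+2\beta}$, because $3-\gamma<2+2\beta$. Dependence on $\beta,B,c_\gamma$ is partly suppressed in \cite{Z}; in particular, the factor $\alpha^{-2\beta}=\Cs^{2\beta L}$ also arises there, from the bias $\tau^{-2\beta}$, and is written $\Cs^L$ in Theorem 6. With $q=1-1/s$, the condition $n\ge\frac{12}{\delta}(18/q)^{2/q}$ of their Theorem 5 gives $\Lambda\le2\log n\le\frac4qn^{q/2}\le n^q$, as (a) requires.
\end{remark}

\section{Conclusion}

The approximation of a smooth DNN by its limiting kernel method needs two facts about the network: its gradient moves slowly away from its initial value, and its tangent kernel concentrates at each fixed pair of inputs. The rest is the energy inequality for least squares. We do not claim that the exponent in $\tau^3/m$ is optimal. As in \cite{Z}, the width is exponential in the depth and the analysis relies on symmetric initialization.

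\appendix

\section{Standard Inequalities}\label{app:prelim}

We use four published inequalities. Theorem~\ref{thm:main}(a) needs only the first two.
\begin{itemize}
\item[(F1)] A $p\times q$ standard Gaussian matrix has operator norm at most $\sqrt p+\sqrt q+t$ with probability at least $1-e^{-t^2/2}$ \cite[Theorem II.13]{DS}.
\item[(F2)] If $|X|\le M(1+Z^2)$ with $Z$ standard Gaussian, then the average $\bar X$ of $N$ independent copies of $X$ satisfies $\|\bar X-\E X\|_{L^p}\le CM(\sqrt{p/N}+p/N)$ for $p\ge2$. This is Bernstein's inequality \cite[Theorem 2.8.1]{Ver} in moment form.
\item[(F3)] If $X$ takes values in a separable Hilbert space, $\|X\|\le M$ and $\E\|X\|^2\le V$, then the average of $n$ independent copies satisfies $\|\bar X-\E X\|\le C(\sqrt{Vt/n}+Mt/n)$ with probability at least $1-2e^{-t}$ \cite{Pin}.
\item[(F4)] Let $\Sigma=\rho[K_\bx\otimes K_\bx]$ and $\widehat\Sigma=\hr[K_\bx\otimes K_\bx]$, acting on $\HK$. If $n\ge2$ and $\lambda\ge C\kappa^2\log(n/\delta)/n$, then $\Sigma+\lambda I\preceq2(\widehat\Sigma+\lambda I)$ with probability at least $1-\delta$ \cite[Lemma 3]{CRR}.
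\end{itemize}

\section{Proofs for the Network--Kernel Comparison}\label{app:a}

\subsection{Two Estimates at Initialization}

Write $\phi(\bx)=\nabla f_{\bW(0)}(\bx)$ and $\Delta(\bx,\bx')=\ip{\phi(\bx)}{\phi(\bx')}-K(\bx,\bx')$. In this subsection we assume $m\ge\Cs^L\log(m/\delta)$, and we set
\[
\epsilon=\Cs^L\sqrt{\log(m/\delta)/m}
\]
with a constant large enough for both lemmas.

\begin{lemma}\label{lem:grad}
With probability at least $1-\delta$, for all $\bx\in\X$ and $\|\theta\|\le\sqrt m$,
\[
\|\phi(\bx)\|\le\Cs\qquad\text{and}\qquad\|\nabla f_{\bW(0)+\theta}(\bx)-\phi(\bx)\|\le\epsilon\|\theta\|.
\]
\end{lemma}

\begin{proof}
Apply (F1) with $t=\sqrt m$ (to the first halves of $\bW^L(0)$ and $\ba$, and to the other matrices as they are), and a Gaussian tail bound to each $a_r$. Outside an event of probability $Le^{-m/2}+\delta/2\le\delta$,
\[
\max_{2\le\ell\le L}\|\bW^\ell(0)\|_{op}\le4\sqrt m,\qquad\|\ba\|\le4\sqrt m,\qquad\|\ba\|_\infty\le\sqrt{2\log(2m/\delta)}.
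\]
Let $\bW=\bW(0)+\theta$, let $D$ denote the differential in $\bW$, and let a subscript $0$ mark values at $\theta=0$. We have $\|o^\ell\|\le\Cs$, $Do^0=0$, and
\[
Dz^\ell[\bU]=\bU^\ell o^{\ell-1}+\bW^\ell Do^{\ell-1}[\bU],\qquad\|Do^\ell\|_{op}\le\Cs\|Dz^\ell\|_{op}/\sqrt m .
\]
By induction, $\|Dz^\ell\|_{op}\le\Cs^\ell$ and $\|Do^\ell\|_{op}\le\Cs^\ell/\sqrt m$ on the ball $\|\theta\|\le\sqrt m$. Put $\bb=\sqrt{c_\sigma/m}\,(a_r\sigma'(z^L_r))_{r\le m}$. Then $\|\bb_0\|\le\Cs$, and the mean value inequality gives
\[
\|\bb-\bb_0\|\le\Cs^L\|\ba\|_\infty\|\theta\|/\sqrt m,\qquad\|o^{L-1}-o_0^{L-1}\|\le\Cs^L\|\theta\|/\sqrt m .
\]
The chain rule says $\ip{\nabla f_\bW}{\bU}=\bb^\top Dz^L[\bU]$. Paired rows of $\bW^L(0)$ are equal and paired entries of $\bb_0$ are opposite, so $\bb_0^\top\bW^L(0)=0$. Therefore
\begin{align}
\ip{\phi}{\bU}&=\bb_0^\top\bU^Lo_0^{L-1},\label{eq:phi}\\
\ip{\nabla f_\bW-\phi}{\bU}&=(\bb-\bb_0)^\top Dz^L[\bU]+\bb_0^\top\bU^L(o^{L-1}-o_0^{L-1})+\bb_0^\top\theta^LDo^{L-1}[\bU].\nonumber
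\end{align}
The first line gives $\|\phi\|\le\Cs$. Each term in the second has absolute value at most $\Cs^L(1+\|\ba\|_\infty)\|\theta\|\|\bU\|/\sqrt m$.
\end{proof}

\begin{lemma}\label{lem:ker}
For each fixed probability measure $\nu$ on $\X\times\X$, we have $\|\Delta\|_{L^2(\nu)}\le\epsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $\psi\in\{\sigma,\sigma'\}$ have coefficients $\psi_j$ in the orthonormal Hermite basis. Then $\widehat\psi(t)=c_\sigma\sum_j\psi_j^2t^j$ and $\sum_jj\psi_j^2=\E\psi'(Z)^2$, so $\widehat\psi$ is $\Cs$-Lipschitz on $[-1,1]$. For a standard Gaussian vector $\bw$, vectors $u,v$, and $|t|\le1$, it follows that
\begin{equation}\label{eq:dual}
\big|c_\sigma\E[\psi(\bw^\top u)\psi(\bw^\top v)]-\widehat\psi(t)\big|\le\Cs\Big(\big|\|u\|^2-1\big|+\big|\|v\|^2-1\big|+|\ip uv-t|\Big).
\end{equation}
Indeed, for unit vectors this is the Lipschitz bound. Rescaling $u,v$ to unit length (in any direction, for a zero vector) changes the expectation by at most $\Cs(|\|u\|-1|+|\|v\|-1|)$, and the inner product by at most $|\|u\|\|v\|-1|$. The first two terms on the right dominate both changes.

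Let $p=2+\log(1/\delta)\le m$. With $L^p$ norms over the initialization, define
\[
E_\ell=\sup_{\bx,\bx'}\big\|\ip{o_0^\ell(\bx)}{o_0^\ell(\bx')}-t_\ell\big\|_{L^p},\qquad\text{so that }E_0=0 .
\]
Note that the supremum is outside the norm. For $1\le\ell<L$, condition on the earlier layers and put $u=o_0^{\ell-1}(\bx)$, $v=o_0^{\ell-1}(\bx')$. The inner product is then an average of $m$ independent copies of $c_\sigma\sigma(\bw^\top u)\sigma(\bw^\top v)$. By (F2) and \eqref{eq:dual}, $E_\ell\le\Cs(\sqrt{p/m}+E_{\ell-1})$. Thus $E_{L-1}\le\Cs^L\sqrt{p/m}$.

In the same way, for $\ell=L$, the product $\ip{\bb_0(\bx)}{\bb_0(\bx')}$ is an average of $m/2$ independent copies of $c_\sigma a_1^2\sigma'(\bw^\top u)\sigma'(\bw^\top v)$. It is therefore within $\Cs(\sqrt{p/m}+E_{L-1})$ of $\widehat{\sigma'}(t_{L-1})$ in $L^p$. By the identity \eqref{eq:phi}, which holds for every initialization,
\[
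\ip{\phi(\bx)}{\phi(\bx')}=\ip{o_0^{L-1}(\bx)}{o_0^{L-1}(\bx')}\,\ip{\bb_0(\bx)}{\bb_0(\bx')}.
\]
The first factor and $\widehat{\sigma'}$ are bounded by $\Cs$, so $\|\Delta(\bx,\bx')\|_{L^p}\le\Cs^L\sqrt{p/m}$ for every pair. Jensen's inequality and Fubini's theorem give $\E\|\Delta\|_{L^2(\nu)}^p\le(\Cs^L\sqrt{p/m})^p$. By Markov's inequality, $\|\Delta\|_{L^2(\nu)}\le e\,\Cs^L\sqrt{p/m}$ except with probability $e^{-p}\le\delta$.
\end{proof}

\subsection{The Energy Inequality}

\begin{lemma}\label{lem:energy}
Let $P$ be a finitely supported probability measure, $r$ a real function, and $J$ a function with values in a Hilbert space such that $\eta\|J\|^2\le\frac12$. For every vector $u$,
\[
\big\|u-\eta P[rJ]\big\|^2+\tfrac\eta2P[r^2]\le\|u\|^2+\eta P\big[(r-\ip Ju)^2\big].
\]
\end{lemma}

\begin{proof}
Expand the square, and use $\eta^2\|P[rJ]\|^2\le\frac\eta2P[r^2]$ and $-2r\ip Ju\le(r-\ip Ju)^2-r^2$.
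\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Fix the sample. Apply Lemma~\ref{lem:grad}, and apply Lemma~\ref{lem:ker} to the input marginals of $\hr\otimes\hr$ and $\hr\otimes\rho$, each time with $\delta/3$. We work on the intersection of the three events. The hypotheses ensure that
\[
6\epsilon\tau\le1,\qquad4\tau\le m,\qquad\eta\kappa^2\le\tfrac12,\qquad\eta\,(1+\sup\nolimits_\bx\|\phi(\bx)\|)^2\le\tfrac12 .
\]

\paragraph{(1) Control of the kernel iterate.}
Use Lemma~\ref{lem:energy} in $\HK$ with $u=g_k$, $J=K_\bx$ and $r=g_k-y$. Here $r-\ip Ju=-y$, so summing over $k$ gives
\begin{equation}\label{eq:resg}
\eta\sum_{k<T}P_k[(g_k-y)^2]\le2\tau .
\end{equation}

\paragraph{(2) Control of the network.}
Let $\theta_k=\bW(k)-\bW(0)$. If $\|\theta_k\|^2\le4\tau$, then Lemma~\ref{lem:grad}, together with integration along the segment from $0$ to $\theta_k$, gives at every input
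\begin{equation}\label{eq:lin}
\|\nabla f_k-\phi\|\le2\epsilon\sqrt\tau\le1,\qquad|f_k-\ip\phi{\theta_k}|\le2\epsilon\tau .
\end{equation}
Hence $|f_k-y-\ip{\nabla f_k}{\theta_k}|\le1+6\epsilon\tau\le2$. Lemma~\ref{lem:energy} with $u=\theta_k$, $J=\nabla f_k$ and $r=f_k-y$ yields
\[
\|\theta_{k+1}\|^2+\tfrac\eta2P_k[(f_k-y)^2]\le\|\theta_k\|^2+4\eta .
\]
By induction, $\|\theta_k\|^2\le4\eta k$ and \eqref{eq:lin} hold for all $k\le T$ and every choice of indices. Summing,
\begin{equation}\label{eq:resf}
\eta\sum_{k<T}P_k[(f_k-y)^2]\le8\tau .
\end{equation}

\paragraph{(3) Control of the difference.}
By \eqref{eq:ker}, $g_k=-\eta\sum_{j<k}P_j[(g_j-y)K_\bx]$. Replace $K_\bx$ by $\phi(\bx)$ in this formula, and define
\[
\bv_k=-\eta\sum_{j<k}P_j[(g_j-y)\phi],\qquad\be_k=\theta_k-\bv_k,\qquad\xi_k=f_k-g_k-\ip\phi{\be_k}.
\]
At any input $\bx'$,
\[
\xi_k(\bx')=\big(f_k(\bx')-\ip{\phi(\bx')}{\theta_k}\big)-\eta\sum_{j<k}P_j\big[(g_j-y)\Delta(\cdot,\bx')\big].
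\]
By \eqref{eq:lin}, Cauchy--Schwarz and \eqref{eq:resg}, we get $\xi_k(\bx')^2\le8\epsilon^2\tau^2+4\tau\eta\sum_{j<k}P_j[\Delta(\cdot,\bx')^2]$. Take $\EA$, which replaces each $P_j$ by $\hr$, and integrate $\bx'$ against $\hr$ or $\rho$. Since $P_k$ is independent of $\xi_k$, this gives
\begin{equation}\label{eq:xi}
\EA P_k[\xi_k^2]=\EA\hr[\xi_k^2]\le12\epsilon^2\tau^2,\qquad\EA\|\xi_T\|_\rho^2\le12\epsilon^2\tau^2 .
\end{equation}
Subtracting the recursion for $\bv_k$ from \eqref{eq:net},
\[
\be_{k+1}=\be_k-\eta P_k[(f_k-g_k)\phi]-\eta P_k[(f_k-y)(\nabla f_k-\phi)].
\]
Use Lemma~\ref{lem:energy} with $u=\be_k$, $J=\phi$ and $r=f_k-g_k$, and bound the last term by \eqref{eq:lin}:
\[
\|\be_{k+1}\|\le\big(\|\be_k\|^2+\eta P_k[\xi_k^2]\big)^{1/2}+2\epsilon\sqrt\tau\,\eta P_k[|f_k-y|].
\]
Since $\be_0=0$ and $((a+b)^2+c^2)^{1/2}\le(a^2+c^2)^{1/2}+b$ for $b\ge0$, induction gives
\[
\|\be_T\|\le\Big(\eta\sum_{k<T}P_k[\xi_k^2]\Big)^{1/2}+2\epsilon\sqrt\tau\,\eta\sum_{k<T}P_k[|f_k-y|].
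\]
By Cauchy--Schwarz and \eqref{eq:resf}, the last term is at most $\sqrt{32}\,\epsilon\tau^{3/2}$. With \eqref{eq:xi} we obtain $\EA\|\be_T\|^2\le88\epsilon^2\tau^3$. Finally $f_T-g_T=\ip\phi{\be_T}+\xi_T$ and $\|\phi\|\le\Cs$, so $\EA\|f_T-g_T\|_\rho^2\le\Cs\epsilon^2\tau^3$. \qed

\section{Proofs for Stochastic Gradient Descent}\label{app:b}

It remains to compare kernel SGD with kernel GD. On $\HK$ put
\[
A=\widehat\Sigma+\tau^{-1}I,\qquad A_\rho=\Sigma+\tau^{-1}I,\qquad Q=I-\eta\widehat\Sigma .
\]
Then $\hr[f^2]\le\ip f{Af}$ and $\|f\|_\rho^2\le\ip f{A_\rho f}$. If $\eta\kappa^2\le1$, then $0\preceq Q\preceq I$. For $q\in[0,1]$ we have $(1-q)q^j\le1/(j+1)$ and $\sum_j(1-q)q^j\le1$. As $\eta A=I-Q+T^{-1}I$, it follows that
\begin{equation}\label{eq:spec}
\eta\|AQ^j\|_{op}\le\frac2{j+1}\quad(0\le j<T),\qquad\eta\sum_{j<T}AQ^j\preceq2I .
\end{equation}

\begin{lemma}\label{lem:noise}
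If $12\kappa^2\eta\log(eT)\le1$, then $u_k=g_k^\SGD-g_k^\GD$ satisfies $M:=\max_{k\le T}\EA\ip{u_k}{Au_k}\le24\kappa^2\eta$.
\end{lemma}

\begin{proof}
We have $u_0=0$ and $u_{k+1}=Qu_k+\eta(\hr-P_k)[(g_k^\SGD-y)K_\bx]$. The last terms are martingale differences. Fix $1\le t\le T$, unroll the recursion, and bound each variance by the second moment:
\[
\EA\ip{u_t}{Au_t}\le\eta\sum_{k<t}\EA\hr\big[w_k\,(g_k^\SGD-y)^2\big],\qquad w_k(\bx)=\eta\ip{K_\bx}{AQ^{2(t-1-k)}K_\bx}.
\]
By \eqref{eq:spec}, $0\le w_k\le2\kappa^2/(t-k)$ and $\sum_{k<t}w_k\le2\kappa^2$.

Let $r_k=g_k^\GD-y$. Its vector of sample values is $-(I-\frac\eta n\mathbf K)^k\mathbf y$, where $\mathbf K$ is the Gram matrix and $\mathbf y$ the vector of labels. Since $0\le q^k-q^t\le1-k/t$ for $q\in[0,1]$, we have $\hr[r_t^2]\le1$ and $\hr[(r_k-r_t)^2]\le(t-k)/t$. Now write $g_k^\SGD-y=r_t+(r_k-r_t)+u_k$. Use the bound on $\sum_kw_k$ for the first part and the bound on $w_k$ for the other two:
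\[
\EA\ip{u_t}{Au_t}\le3\eta\big(2\kappa^2+2\kappa^2+2\kappa^2M\log(eT)\big)\le12\kappa^2\eta+M/2 .
\]
There are finitely many index sequences, so $M<\infty$. Taking the maximum over $t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $n=1$ the two algorithms coincide and (a) applies. For $n\ge2$, (F4) gives $A_\rho\preceq2A$ with probability at least $1-\delta/2$. On that event $\EA\|g_T^\SGD-g_T^\GD\|_\rho^2\le48\kappa^2\eta$ by Lemma~\ref{lem:noise}. Combine this with (a) for SGD, applied with $\delta/2$.
\end{proof}

\section{Proofs of the Minimax-Optimal Bounds}\label{app:rate}

The following is a version of the risk bound for kernel GD in \cite{LR}. It does not involve the network.

\begin{lemma}\label{lem:risk}
Let Assumptions~\ref{a:act}--\ref{a:src} hold with $2\beta+\gamma>1$, and let $n\ge2$ and $\Lambda=\log(n/\delta)$. Suppose that $\eta\kappa^2\le1$, $T\le n^2$, $\tau\ge1$ and $\Cs\tau\Lambda\le n$. With probability at least $1-\delta$,
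\[
\|g_T^\GD-f_\rho\|_\rho^2\le C_*\big(\tau^{-2\beta}+\tau^\gamma\Lambda^3/n\big).
\]
\end{lemma}

\begin{proof}
Let $h_k$ be the iteration \eqref{eq:ker} with $P_k=\rho$. Then $f_\rho-h_k=(I-\eta\bL)^kf_\rho$ and $\|h_k\|_{\HK}=\|\bL^{1/2}G_k(\bL)f_\rho\|_\rho$, where $G_k(\lambda)=\eta\sum_{j<k}(1-\eta\lambda)^j\le\min\{\tau,1/\lambda\}$ for $k\le T$. Since $\|\bL\|_{op}\le\kappa^2$, the source condition holds, with a constant $C_*$, for every exponent $\zeta\in[0,\beta]$. This includes $\zeta=(1-\gamma)/2$. Maximizing over the spectrum, we obtain for $k\le T$
\begin{equation}\label{eq:pop}
\|h_k-f_\rho\|_\rho\le C_*(\eta(k+1))^{-\zeta},\qquad\|h_k\|_{\HK}\le C_*\sup_{0\le\lambda\le1/\eta}\lambda^{1-\gamma/2}G_k(\lambda)\le C_*\tau^{\gamma/2}.
\end{equation}
The choice $\zeta=\beta$, $k=T$ accounts for the term $\tau^{-2\beta}$.

For $k<T$ let $X_k=(h_k(\bx)-y)A_\rho^{-1/2}K_\bx$. The quantity $\|A_\rho^{-1/2}K_\bx\|^2$ is at most $\kappa^2\tau$. Its mean is $\operatorname{tr}(\Sigma A_\rho^{-1})\le c_\gamma\tau^\gamma$, because $\Sigma$ and $\bL$ have the same nonzero eigenvalues. So \eqref{eq:pop} with $\zeta=(1-\gamma)/2$ gives
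\[
\|X_k\|\le C_*\tau^{(1+\gamma)/2},\qquad\rho[\|X_k\|^2]\le8c_\gamma\tau^\gamma+2\kappa^2\tau\|h_k-f_\rho\|_\rho^2\le C_*\tau^\gamma\frac T{k+1}.
\]
Apply (F4), and apply (F3) with $t=\log(4T/\delta)\le C\Lambda$ for each $k<T$. Using $\tau\Lambda\le n$, with probability at least $1-\delta$ we have
\[
A_\rho\preceq2A\qquad\text{and}\qquad\|(\hr-\rho)[X_k]\|\le C_*\sqrt{\frac{\tau^\gamma\Lambda}n}\sqrt{\frac T{k+1}}\quad\text{for all }k<T.
\]
Now $g_{k+1}^\GD-h_{k+1}=Q(g_k^\GD-h_k)-\eta A_\rho^{1/2}(\hr-\rho)[X_k]$, and $\|A_\rho^{1/2}Q^jA_\rho^{1/2}\|_{op}\le2\|AQ^j\|_{op}$. Unrolling and using \eqref{eq:spec},
\[
\|g_T^\GD-h_T\|_\rho\le\|A_\rho^{1/2}(g_T^\GD-h_T)\|\le C_*\sqrt{\frac{\tau^\gamma\Lambda}n}\sum_{k<T}\frac1{T-k}\sqrt{\frac T{k+1}} .
\]
Splitting at $k=T/2$ shows that the sum is at most $C\log(eT)\le C\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\omega=\alpha$ in case (a) and $\omega=\alpha/\Lambda$ in case (b). Since $s>1$ and $\Lambda\ge\log2$, in both cases
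\[
1\le\omega n^{1/s}\le\tau\le2\omega n^{1/s}\le n^{1/s},\qquad\tau\Lambda\le2\alpha n,\qquad T\le n^2 .
\]
In case (b) we also have $\eta\log(eT)\le C\alpha$ and $\eta\le n^{-2\beta/s}$.

Let $N=n^{(2\beta+3)/s}\le n^4$, and write the width condition as $m\ge c^LN\Lambda$. The function $m/\log(m/\delta)$ increases for $m\ge e$, and at $m=c^LN\Lambda$ we have $\log(m/\delta)\le(2L\log c+5)\Lambda$. For large $c$, therefore,
\[
m/\log(m/\delta)\ge c^{L/2}N\ge c^{L/2}\tau^3n^{2\beta/s}.
\]
Thus Theorem~\ref{thm:main} and Lemma~\ref{lem:risk} both apply with $\delta/2$, and together they give
\[
\EA\|f_T-f_\rho\|_\rho^2\le C_*\big(n^{-2\beta/s}+\tau^{-2\beta}+\tau^\gamma\Lambda^3/n\big)\le C_*\big(1+\omega^{-2\beta}+\omega^\gamma\Lambda^3\big)\,n^{-2\beta/s}.
\]
Substituting the two values of $\omega$ proves (a) and (b).
\end{proof}

\end{document}
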